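# The Critical Encirclement Radius for Intercepting an Aerial Target of Unknown Emitted Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $m\ge2$ guardians with bounded speed and acceleration senses a target in three dimensions through received signal strength, with independent log-normal noise. The target has linear drag and isotropic Gaussian-mixture acceleration, and it may vary its emitted power without restriction. We show that interception has a sharp threshold in the formation radius, at $r_*=(\sigma/\gamma)\sqrt{3q/m}$. Here $\sigma$ is the noise level, $\gamma$ is the path-loss slope and $q$ is the target's diffusivity per sample. Consider formations that excite all directions equally, such as a suitable two-guardian anti-synchronized pattern. If $r\ge r_*$, an explicit constant-gain law intercepts the target infinitely often with probability one. If $r<r_*$, every causal strategy loses the target with probability one, and every estimator has a mean square error growing at least linearly. The best probability of intercepting a target spread uniformly over a ball of radius $D$ is then $D^{-(1-r/r_*)+o(1)}$. Formations of arbitrary, even adaptive, shape also fail below $0.98\,r_*$. The converse rests on Hardy's inequality, whose sharp constant matches the performance of the controller.

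*Key words:* Target encirclement and interception, Received signal strength, Fundamental limits, Nonlinear filtering, Hardy's inequality.

## 1 Introduction

Small drones can guard an airspace only if light onboard sensors suffice to keep hold of an intruder. Distance sensing is attractive for this purpose, and agents can make up for the missing direction by moving in a persistently exciting (PE) way [2, 3]. Liu, Yuan, Nguyen, Meng and Xie [1] apply this idea to a non-cooperative target in three dimensions. Two guardians fly on opposite sides of the target in an anti-synchronized (AS) "vibrating string" pattern, and a Kalman filter processes the difference of their squared ranges. The conclusion of [1] is that the mean square errors stay bounded for every PE pattern, however small.

A hostile target does not answer ranging requests, so [1] proposes to infer range from the strength of its radio or acoustic emission. The analysis assumes a known source and a noise of fixed variance on the squared range. In the standard signal-strength model [4], however, the noise has fixed variance in decibels. Moreover, the emitted power is under the target's control. Guardians that can only compare their readings then receive less information as the target drifts away. This raises a question that comes before any filter design: when can such a team keep the target at all?

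Unknown emitted power has been studied in observability analysis with bearings [5] and in the verification of reported positions [6]. Formations that climb a measured gradient are well established [7], and convergence under noise is known for static sources [8]. Transitions between trapping and escape have been found for prescribed gradient-following dynamics in chemotaxis [9]. McCulloch and Nahum [10] study phase transitions in Bayesian tracking of a diffusing target by renormalization and simulation. We know of no earlier exact threshold over all causal strategies for moving the sensors.

This paper gives such a threshold for a target with drag and isotropic random acceleration, observed with independent log-normal noise. The contributions are the following.

Firstly, we give an estimator and a controller that respect the speed and acceleration limits and need no knowledge of the power. They use a *balanced* pattern, meaning one that excites all directions equally. At radius $r\ge r_*$ they intercept the target infinitely often. The mean interception time is finite if $r>3r_*$, and the mean square encirclement error is bounded if $r>5r_*$ (Theorem 1).

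Secondly, we prove the matching converse, which is the main result. A target that adjusts its power escapes every balanced strategy with $r<r_*$, and every strategy of any shape with $r<0.98\,r_*$ (Theorem 2). No finite increase in speed and no choice of filter changes this. Strategies that use only differences of readings fail even at constant power.

Finally, we determine the exponent of the optimal interception probability for balanced strategies at every radius. The constant-gain law attains it (Theorem 3).

The proofs use several classical ideas. The estimator is a stochastic gradient rule as in [7, 8], and its analysis follows Lamperti [11]. The converse uses Zakai's unnormalized filter [12] and Nash's decay argument [13]. The use of Hardy's inequality in an $L^\alpha$ space, with $\alpha$ tied to the strength of a singular term, comes from the theory of singular drifts [14]. Here we apply it to a filter with controlled sensors and show that the resulting bound is attained.

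Section 2 states the model and the problem. Section 3 contains the design, its analysis and the converse. Section 4 gives a numerical example, and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\langle y\rangle=(1+|y|^2)^{1/2}$, and $I$ is the $3\times3$ identity. The norm of $L^\alpha(\mathbb R^3)$ is $\|\cdot\|_\alpha$. The density of $\mathcal N(0,\tau I)$ is $\varphi_\tau$, and $P_\tau\psi=\varphi_\tau*\psi$. Positive constants $c,C$ may change from line to line and depend only on fixed parameters. We use Peetre's inequality $\langle y+z\rangle^a\le2^{|a|/2}\langle y\rangle^a\langle z\rangle^{|a|}$, valid for all real $a$.

## 2 System Model and Problem Formulation

### 2.1 System Model

Let $t$ be the sampling period. Guardian $i\in\{1,\dots,m\}$, with $m\ge2$, moves in $\mathbb R^3$ according to

$$p_i(k+1)=p_i(k)+tv_i(k)+\tfrac12t^2u_i(k),\qquad v_i(k+1)=v_i(k)+tu_i(k),\tag{1}$$

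subject to $|v_i|\le v_{\max}$ and $|u_i|\le u_{\max}$.

The target has position $x$ and velocity $\bar v$. It obeys the same equations, without the limits, under the acceleration

$$-\mu\bar v(k)+w(k),\qquad w(k)=\sqrt{\omega(k)}\,g(k),\qquad 0<\mu t<2.\tag{2}$$

The $g(k)$ are i.i.d. $\mathcal N(0,I)$. The $\omega(k)$ are i.i.d., independent of $g$, with values in $[\omega_-,\omega_+]\subset(0,\infty)$ and mean $\bar\omega$. A two-valued $\omega$ gives the isotropic case of the maneuver model in [1]. We add drag because otherwise the target eventually outruns every speed-limited team.

Put $\lambda=1-\mu t\in(-1,1)$, $\vartheta=1/\mu-t/2$ and $\xi=x+\vartheta\bar v$. Substitution gives

$$\xi(k+1)=\xi(k)+\frac t\mu w(k),\qquad \bar v(k+1)=\lambda\bar v(k)+tw(k).\tag{3}$$

Thus $\xi$ is a random walk with step covariance $qI$, where $q=t^2\bar\omega/\mu^2$.

Denote the centroid of the team by $\bar p=\frac1m\sum_ip_i$, the offsets by $\zeta_i=p_i-\bar p$, and the encirclement error by $Y=x-\bar p$. For two guardians $\zeta_1=-\zeta_2$, and the AS encirclement error of [1] equals $-2Y$.

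**Definition 1.** Fix a window length $N$ and let

$$\Sigma(k)=\frac1{mN}\sum_{l=k}^{k+N-1}\sum_{i=1}^m\zeta_i(l)\zeta_i(l)^\top .$$

A formation has *radius at most $r$* if $\operatorname{tr}\Sigma(k)\le r^2$ for all $k$. It is *balanced with radius $r$* if $\Sigma(k)=\frac{r^2}3I$ for all $k$.

The next assumption is used only for the design.

**Assumption 1.** The guardians start on a preset pattern about their centroid. The pattern consists of $N$-periodic solutions $\zeta_i$ of (1) that sum to zero and are balanced with radius $r$. Their speeds and inputs $u_i^\zeta$ are strictly below the limits.

For two guardians one can take the AS vibrating string

$$\zeta_2(k)=-\zeta_1(k)=\sqrt{\tfrac23}\;r\,\Big[\sin\tfrac{2\pi k}N,\ \cos\tfrac{2\pi k}N,\ \cos\tfrac{6\pi k}N\Big]^\top,\qquad N\ge7.\tag{4}$$

This is the pattern simulated in [1], with its vertical amplitude raised to equal the horizontal one. Its speed is $O(r/N)$ and its acceleration is $O(r/N^2)$, so it satisfies Assumption 1 for large $N$. For $m>2$, take scalar multiples of (4) whose coefficients have mean zero and mean square one.

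### 2.2 Problem Formulation

Guardian $i$ measures the logarithm of the received power,

$$z_i(k)=s(k)-\gamma\,\ell\big(x(k)-p_i(k)\big)+\sigma\eta_i(k),\qquad \ell(y)=\log\max\{|y|,d_0\}.\tag{5}$$

Here $\gamma,\sigma,d_0>0$, and the $\eta_i(k)$ are i.i.d. standard normal and independent of the target's motion. The log-power $s(k)$ is unknown. An *emission rule* chooses it as any function of the states up to time $k$.

A *strategy* chooses the inputs at time $k$ as measurable functions of $z(0),\dots,z(k)$ and an independent random seed. In particular, $p_i(k)$ depends only on readings before time $k$. An *estimator* $\hat x(k)$ is a function of the same data as the inputs. The limits in (1), and any condition from Definition 1, must hold for every sequence of readings.

Separating the mean of the readings gives

$$z_i=\tilde s+\sigma(h_i+\eta_i),\qquad \tilde s=s-\gamma\bar\ell,\qquad h_i=-\frac\gamma\sigma\big(\ell(Y-\zeta_i)-\bar\ell\,\big),\tag{6}$$

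where $\bar\ell=\frac1m\sum_i\ell(Y-\zeta_i)$. The *equalizing rule* $s=\gamma\bar\ell$ makes $\tilde s=0$.

The offsets are bounded, $\ell$ is Lipschitz, and its Hessian is $O(|y|^{-2})$ at infinity. Hence, uniformly in $Y$,

$$h_i=\frac\gamma\sigma\,\frac{\zeta_i^\top Y}{\langle Y\rangle^2}+O\big(\langle Y\rangle^{-2}\big).\tag{7}$$

**Definition 2.** Fix a capture distance $r_c>0$. An *interception* occurs at time $k$ if $|x(k)-p_i(k)|\le r_c$ for some $i$. A strategy *holds the target* if, for every initial target state and every emission rule, interceptions occur at infinitely many times with probability one.

**Problem 1.** Find the radii at which some strategy holds the target. At the other radii, find the best probability of an interception.

The answer is expressed through

$$r_*=\frac\sigma\gamma\sqrt{\frac{3q}m},\qquad \kappa=\frac r{r_*},\qquad\text{so that}\qquad \frac{\gamma^2}{\sigma^2}\,mr^2=3q\kappa^2.\tag{8}$$

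## 3 Estimator and Controller Design

### 3.1 Signal-Strength-Based Estimation

Time is divided into blocks $k_j\le k<k_{j+1}=k_j+L_j$, with $k_0=0$. Let $\hat x_{-1}=\hat x_0=\bar p(0)$ and $\Delta_{-1}=0$. At the end of block $j$ the estimate is updated by

$$\hat x_{j+1}=\hat x_j+\Delta_j,\qquad \Delta_j=K\sum_{k=k_j}^{k_{j+1}-1}\sum_{i=1}^m\zeta_i(k)z_i(k),\qquad K=\frac1{\sigma r}\sqrt{\frac{3q}m}.\tag{9}$$

Since $\sum_i\zeta_i=0$, the emitted power cancels. For two guardians the inner sum is $\zeta_2(z_2-z_1)$.

### 3.2 Encirclement Control

During block $j$ the centroid moves from rest at $\hat x_{j-1}$ to rest at $\hat x_j$. For a constant $l_0>0$, set

$$L_j=2N\Big(1+\Big\lfloor\frac{|\Delta_{j-1}|}{l_0}\Big\rfloor\Big),\qquad u_i(k)=u_i^\zeta(k)\pm\frac{4\Delta_{j-1}}{(L_jt)^2},\tag{10}$$

with the plus sign in the first half of the block and the minus sign in the second. The added speed is at most $l_0/(Nt)$, and the added acceleration is at most $l_0/(Nt)^2$. We fix $l_0$ small enough that the limits in (1) hold.

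**Remark 1.** The gain has a simple explanation, which the proofs do not use. With gain $yK$, a large error behaves like a Bessel process of dimension $3-2\kappa y/(1+y^2)$. This is smallest at $y=1$, where noise moves the estimate exactly as fast as the target diffuses. The dimension is then $3-\kappa$, and a Bessel process returns to bounded sets when its dimension is at most two.

### 3.3 Convergence Analysis

Throughout this subsection Assumption 1 holds and the guardians use (9)–(10). Put

$$e_j=\xi(k_j)-\hat x_j,\qquad \bar v_j=\bar v(k_j),\qquad \Gamma_j=L_j+|\bar v_j|.$$

Blocks start at multiples of $N$, so $X_j=(e_j,\bar v_j,\Delta_{j-1})$ is a time-homogeneous Markov chain in $\mathbb R^9$. Its law does not depend on the emission rule. Write $\mathbf E_j$ for expectation given the history at the start of block $j$.

By (3), (6) and (9), $e_{j+1}-e_j=U_j-H_j$, where

$$U_j=\frac t\mu\sum_kw(k)-K\sigma\sum_{k,i}\zeta_i(k)\eta_i(k),\qquad H_j=K\sigma\sum_{k,i}\zeta_i(k)h_i(k),$$

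and $k$ runs over the block. The two terms of $U_j$ are conditionally independent and centered. Each has covariance $qL_jI$.

**Lemma 1.** For every integer $n\ge1$,

$$\mathbf E_j\big(|U_j|^n+|H_j|^n+|\Delta_j|^n\big)\le C_nL_j^{n/2}.\tag{11}$$

Moreover,

$$\Big(\mathbf E_j\Big|H_j-q\kappa L_j\frac{e_j}{\langle e_j\rangle^2}\Big|^2\Big)^{1/2}\le C\,\Gamma_j^4\langle e_j\rangle^{-2}.\tag{12}$$

**Proof.** Both terms of $U_j$ are Gaussian given the $\omega$'s, so (11) needs proof only for $H_j$.

For $k'<l$, the coefficient of $w(k')$ in $x(l)$ is $t/\mu-\vartheta t\lambda^{l-1-k'}$. It equals $t^2/2$ when $k'=l-1$ and tends to $t/\mu$ as $l-k'\to\infty$. So, given the history at time $k$ and the $\omega$'s, $x(l)$ is Gaussian with covariance at least $c(l-k)I$. The path of the centroid is fixed at the start of the block. Hence (7) gives, for $k\le l$ in the block,

$$\mathbf E\big(|h(l)|\,\big|\,\text{history at }k\big)\le C(1+l-k)^{-1/2}.$$

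The sum of these bounds over $l$ is at most $C\sqrt{L_j}$. Expanding the $n$-th power over ordered indices and conditioning successively gives $\mathbf E_j(\sum_l|h(l)|)^n\le n!\,(C\sqrt{L_j})^n$. This proves (11).

Next,

$$Y(k)-e_j=\big(\xi(k)-\xi(k_j)\big)-\vartheta\bar v(k)+\big(\hat x_j-\bar p(k)\big).$$

Since $|\Delta_{j-1}|\le CL_j$, it follows that

$$\mathbf E_j|Y(k)-e_j|^n\le C_n\Gamma_j^n.\tag{13}$$

The derivative of $y/\langle y\rangle^2$ is $O(\langle y\rangle^{-2})$. So (7) and Peetre's inequality give

$$\Big|h_i(k)-\frac\gamma\sigma\frac{\zeta_i(k)^\top e_j}{\langle e_j\rangle^2}\Big|\le C\langle Y(k)-e_j\rangle^3\langle e_j\rangle^{-2}.$$

Multiply by $K\sigma\zeta_i(k)$ and sum. Balance and the identity $K\gamma mr^2/3=q\kappa$ give the main term in (12), and (13) bounds the remainder. ∎

For a function $f$ on $[1,\infty)$, define $\mathcal Af(\rho)=f''(\rho)+(2-\kappa)f'(\rho)/\rho$. In particular,

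$$\mathcal A\rho^a=a(a+1-\kappa)\rho^{a-2}.\tag{14}$$

**Lemma 2** (Drift). Let $a\in[-2,4]$. Let $f$ be smooth with $|f^{(n)}(\rho)|\le C\rho^{a-n}$ for $n=1,2,3$. Suppose that $\mathcal Af\le0$ and $\rho^{3-a}\mathcal Af(\rho)\to-\infty$. Then there are a function $V$, a compact set $\mathcal C\subset\mathbb R^9$ and a constant $b$ such that

$$0\le V(X_j)-f(\langle e_j\rangle)\le C\,\Gamma_j^6\langle e_j\rangle^{a-3},\tag{15}$$

$$\mathbf E_jV(X_{j+1})-V(X_j)\le\tfrac12\Big(qL_j\,\mathcal Af(\langle e_j\rangle)-\Gamma_j^6\langle e_j\rangle^{a-3}\Big)+b\,\mathbf 1_{\mathcal C}(X_j).\tag{16}$$

**Proof.** Drop the index $j$ and mark values at $j+1$ by a prime. Expand $F(e)=f(\langle e\rangle)$ to second order in $e'-e=U-H$ and take expectations.

- By (12), the linear term is $-q\kappa L\,e^\top\nabla F/\langle e\rangle^2+O(\Gamma^4\langle e\rangle^{a-3})$.
- By (12), $(\mathbf E_j|H|^2)^{1/2}\le C\Gamma^4/\langle e\rangle$. With (11), the quadratic term is therefore $qL\operatorname{tr}\nabla^2F+O(\Gamma^5\langle e\rangle^{a-3})$.
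- By Peetre's inequality and $|a-3|\le5$, the remainder is at most $C\langle e\rangle^{a-3}\mathbf E_j\langle e'-e\rangle^8=O(\Gamma^4\langle e\rangle^{a-3})$.

Since $|e|^2=\langle e\rangle^2-1$, we have $\operatorname{tr}\nabla^2F-\kappa e^\top\nabla F/\langle e\rangle^2=\mathcal Af(\langle e\rangle)+O(\langle e\rangle^{a-4})$. Thus

$$\mathbf E_jF(e')-F(e)\le qL\,\mathcal Af(\langle e\rangle)+C\,\Gamma^5\langle e\rangle^{a-3}.\tag{17}$$

To absorb the last term, let $\Psi=(L^6+|\bar v|^6)(R+|e|)^{a-3}$ with $R\ge1$. Put $J=(1+|e'-e|/R)^5$, so that $(R+|e'|)^{a-3}\le J(R+|e|)^{a-3}$. By (10), (11) and the Cauchy–Schwarz inequality,

$$\mathbf E_jJ\le1+CL^{5/2}/R,\qquad \mathbf E_j(L'^6J)\le CL^{11/2}.$$

Also $\bar v'=\lambda^L\bar v+\tilde w$, where each moment of $\tilde w$ is bounded uniformly in $L$. Convexity gives $|\bar v'|^6\le|\lambda|^L|\bar v|^6+C|\tilde w|^6$, and so

$$\mathbf E_j(|\bar v'|^6J)\le|\lambda|^L\big(1+CL^{5/2}/R\big)|\bar v|^6+CL^{5/2}.$$

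Fix $R$ large. Then, for some $\rho_0<1$,

$$\mathbf E_j\Psi'\le\rho_0\Psi+C\langle e\rangle^{a-3}.$$

Let $V=F+K'\Psi$ with $K'$ large. Then (15) holds, and (17) gives

$$\mathbf E_jV'-V\le qL\,\mathcal Af(\langle e\rangle)+(C'-\Gamma^6)\langle e\rangle^{a-3}.$$

By the hypotheses on $f$, half of the negative terms absorb $C'\langle e\rangle^{a-3}$ whenever $\Gamma$ or $|e|$ is large. The remaining states form a bounded set, whose closure we take as $\mathcal C$. ∎

**Lemma 3.** Let $\mathcal C\subset\mathbb R^9$ be compact, let $M>0$, and let $\nu$ be the uniform law on the unit ball of $\mathbb R^9$. There is $\delta>0$ such that:

1. from any $X_j\in\mathcal C$, an interception occurs at time $k_j+1$ with probability at least $\delta$;
2. from any $X_j\in\mathcal C$, the law of $X_{j+1}$ is at least $\delta\nu$;
3. from any $X_j$, the event $|e_{j+1}|\ge M$ has probability at least $\delta$.

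**Proof.** On $\mathcal C$, $Y(k_j+1)$ is a bounded vector plus $\frac12t^2w(k_j)$. This gives 1.

On $\mathcal C$ the length $L_j\ge2$ is bounded. Since $\lambda\ne1$, the pair $(\sum_kw(k),\bar v_{j+1})$ has a density bounded below on compact sets. Given the $w$'s, $\Delta_j$ is Gaussian with covariance $qL_jI$ and bounded mean $H_j$. The state $X_{j+1}$ is an invertible affine function of these three vectors. This gives 2.

For any state, given the $w$'s, $e_{j+1}$ is Gaussian with covariance $qL_jI\ge qI$. This gives 3. ∎

**Theorem 1.** Under Assumption 1 and (9)–(10), the following hold for every emission rule.

(a) If $\kappa\ge1$, the guardians hold the target.

(b) From every initial target state, the first interception time has finite mean if $\kappa>3$, and $\sup_k\mathbf E|Y(k)|^2<\infty$ if $\kappa>5$.

(c) If $\kappa<1$ and $0<\varepsilon\le1$, then for $|\bar v(0)|\le1$ and all large $|Y(0)|$, the probability of an interception is at least $c\,|Y(0)|^{-(1-\kappa)-\varepsilon}$.

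**Proof.** In each part, $V$ and $\mathcal C$ come from Lemma 2. Let $j_M$ be the first $j$ with $X_j\in\mathcal C$ or $|e_j|\ge M$. It is almost surely finite by Lemma 3. By (16), $V(X_{j\wedge j_M})$ is a supermartingale.

(a) Take $a=0$ and $f(\rho)=(1+\log\rho)^{1/2}$. Then

$$\mathcal Af=\frac{1-\kappa}{2\rho^2f}-\frac1{4\rho^2f^3},$$

so Lemma 2 applies. Since $V\ge f(\langle e\rangle)\ge0$, the probability of never visiting $\mathcal C$ is at most $V(X_0)/f(M)$. Letting $M\to\infty$ shows that $\mathcal C$ is reached from every state. It is therefore visited infinitely often. Lemma 3 and the conditional Borel–Cantelli lemma give infinitely many interceptions.

(b) If $\kappa>3$, take $f=\rho^2$ and $a=2$. By (14), the right side of (16) is at most $-cL_j+b\mathbf 1_{\mathcal C}$. Sum up to the block containing the first interception. By Lemma 3, the expected number of visits to $\mathcal C$ in this sum is at most $1/\delta$. So the mean time is at most $(V(X_0)+b/\delta)/c$.

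If $\kappa>5$, take $f=\rho^4$ and $a=4$. By (13), (14) and (16),

$$\mathbf E_jV(X_{j+1})-V(X_j)\le-c\,\mathbf E_j\sum_{k=k_j}^{k_{j+1}-1}|Y(k)|^2+b\mathbf 1_{\mathcal C}(X_j).$$

Split the chain using part 2 of Lemma 3, as in [15, Ch. 5]. Each visit $X_j\in\mathcal C$ is then followed with probability $\delta$ by a regeneration at time $k_{j+1}$. At a regeneration, $X_{j+1}$ has law $\nu$ independently of the history at the start of block $j$, and that history determines $k_{j+1}$.

Let $k^*>0$ be the first regeneration time. Summing the last display gives

$$\mathbf E\sum_{l<k^*}|Y(l)|^2\le\big(V(X_0)+b/\delta\big)/c.$$

Decomposing according to the last regeneration up to time $k$ gives

$$\mathbf E|Y(k)|^2\le\mathbf E\sum_{l<k^*}|Y(l)|^2+\mathbf E_\nu\sum_{l<k^*}|Y(l)|^2,$$

where $\mathbf E_\nu$ refers to the initial law $\nu$. The right side is finite and does not depend on $k$.

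(c) Take $a=\kappa-1-\varepsilon$ and $f=-\rho^a$. By (14), Lemma 2 applies. We have $V\ge-\langle e\rangle^a\ge-1$, so Fatou's lemma gives

$$V(X_0)\ge\mathbf EV(X_{j_M})\ge-\mathbf P(\mathcal C\text{ is visited})-M^a.$$

Let $M\to\infty$. By (15), $\mathcal C$ is visited with probability at least $\langle e_0\rangle^a-C\langle e_0\rangle^{a-3}$. Since $e_0=Y(0)+O(1)$, part 1 of Lemma 3 completes the proof. ∎

### 3.4 Divergence Below the Critical Radius

We now consider arbitrary strategies. Measurements concentrate the conditional density of the target, and the target's motion spreads it. We compare the two effects in $L^\alpha$.

We use the classical Hardy and Sobolev inequalities: for $f\in H^1(\mathbb R^3)$,

$$\int\frac{f^2}{|y|^2}\le4\int|\nabla f|^2,\qquad \|f\|_6^2\le C\int|\nabla f|^2.\tag{18}$$

In this subsection $n=y/|y|$.

**Lemma 4** (Directional Hardy inequality). For a positive semidefinite matrix $S$ and $f\in H^1(\mathbb R^3)$,

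$$\int\frac{n^\top Sn}{|y|^2}f^2\le\chi\int|\nabla f|^2.\tag{19}$$

One may take $\chi=\frac43\operatorname{tr}S$ if $S$ is a multiple of $I$, and $\chi=\frac43\operatorname{tr}S/0.98^2$ in general.

**Proof.** The first case is (18). For the second, diagonalization reduces the claim to $n^\top Sn=z^2$, where $z$ is a coordinate of $n$. Let

$$\phi=|y|^{-1/2}Z,\qquad Z=1+\frac{z^2}8+\frac{z^4}{200}.$$

The spherical Laplacian maps $z^2$ to $2-6z^2$ and $z^4$ to $12z^2-20z^4$. Hence

$$-\operatorname{div}\nabla\phi=|y|^{-5/2}\big(0.72125\,z^2+0.10125\,z^4\big)\ge0.721\,\frac{z^2}{|y|^2}\,\phi .$$

Indeed, the bracket minus $0.721z^2Z$ equals $z^2(0.00025+0.011125z^2-0.003605z^4)$, which is nonnegative for $|z|\le1$.

For $f\in C_c^\infty(\mathbb R^3\setminus\{0\})$, integration by parts gives

$$0\le\int\phi^2|\nabla(f/\phi)|^2=\int|\nabla f|^2+\int f^2\,\frac{\operatorname{div}\nabla\phi}\phi .$$

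Such functions are dense in $H^1(\mathbb R^3)$, and $0.721\ge\frac34\cdot0.98^2$. ∎

**Lemma 5** (Gaussian smoothing). Let $\alpha>1$, $\theta=1-1/\alpha$ and $\beta=2/(3\theta)$. Let $\psi\ge0$ be bounded and integrable.

(a) For $\tau>0$,

$$\|P_\tau\psi\|_\alpha\le\big(\|\psi\|_\alpha^{-\beta}+c\tau\|\psi\|_1^{-\beta}\big)^{-1/\beta},$$

where the right side is zero if $\psi=0$.

(b) Let $S\ge0$ satisfy (19), let $\delta>0$, and put $W(y)=\mathbf 1_{\{|y|>R\}}(n^\top Sn+\delta)/|y|^2$. There is $c_0>0$, depending only on $\delta$ and an upper bound for $\operatorname{tr}S$, such that for $\tau\le c_0R^2$,

$$\int(P_\tau\psi)^\alpha\Big(1+\frac{2(\alpha-1)\tau}{\alpha(\chi+8\delta)}\,W\Big)\le\int\psi^\alpha.$$

**Proof.** Write $\psi_s=P_s\psi$. The heat equation gives

$$-\frac d{ds}\int\psi_s^\alpha=\frac{2(\alpha-1)}\alpha\int|\nabla\psi_s^{\alpha/2}|^2.\tag{20}$$

(a) By Sobolev's inequality and interpolation between $L^1$ and $L^{3\alpha}$,

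$$\int|\nabla\psi_s^{\alpha/2}|^2\ge c\|\psi_s\|_{3\alpha}^\alpha\ge c\|\psi_s\|_\alpha^{\alpha+\beta}\|\psi\|_1^{-\beta}.$$

Thus $\frac d{ds}\|\psi_s\|_\alpha^{-\beta}\ge c\|\psi\|_1^{-\beta}$. Integrate in $s$.

(b) Choose $\iota>0$ so small that $|z|\le\iota|y|$ implies $W(y+z)\le(n^\top Sn+\frac32\delta)/|y|^2$. A vector with law $\mathcal N(0,sI)$ is longer than $\iota|y|$ with probability at most $3s/(\iota|y|)^2$. Also $W\le(\operatorname{tr}S+\delta)/R^2$. So, for small $c_0$,

$$P_sW(y)\le\frac{n^\top Sn+2\delta}{|y|^2}\qquad(y\ne0,\ s\le c_0R^2).$$

Jensen's inequality gives $\psi_\tau^\alpha\le P_{\tau-s}(\psi_s^\alpha)$. By the symmetry of $P_{\tau-s}$, (18) and (19),

$$\int\psi_\tau^\alpha W\le\int\psi_s^\alpha\,P_{\tau-s}W\le(\chi+8\delta)\int|\nabla\psi_s^{\alpha/2}|^2.$$

Integrate over $0<s<\tau$ and use (20). ∎

Define

$$\tilde\kappa=\begin{cases}\kappa&\text{for strategies that are balanced with radius }r,\\ \kappa/0.98&\text{for arbitrary strategies of radius at most }r.\end{cases}$$

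**Lemma 6** (Escape). Suppose that $\tilde\kappa<1$ and that the target uses the equalizing rule. Fix $\alpha\in(1,1/\tilde\kappa)$, $\theta=1-1/\alpha$ and $\varepsilon\in(0,\frac1{12})$. Let $x(0)$ be uniform on a ball of radius $D$, and let $\bar v(0)$ be fixed with $|\bar v(0)|\le1$. For $D\ge D_0$ there is an event $\Omega$ such that:

1. $\mathbf P(\Omega^c)\le CD^{-\theta(1-12\varepsilon)}$;
2. on $\Omega$ no interception occurs, and $|Y(k)|\to\infty$;
3. for every estimator and every $\varrho>0$,
$$\limsup_{k\to\infty}\mathbf P\big(\Omega,\ |x(k)-\hat x(k)|\le\varrho\sqrt k\big)\le C\varrho^{3\theta}.$$

For given $r$ and $N$, the constants $C$ and $D_0$ do not depend on the strategy, the guardians' initial states, the center of the ball or $\bar v(0)$.

**Proof.** By conditioning on the seed, assume that the strategy and the estimator are deterministic. Since $\alpha\tilde\kappa<1$, we can fix $\delta\in(0,\frac12)$ with

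$$\alpha^2(q\tilde\kappa^2+2\delta)\le(1-2\delta)q.\tag{21}$$

We use deterministic blocks, unrelated to those of Section 3.1:

$$k_0=0,\qquad T_j=D^2+k_j,\qquad L_j=N\lceil T_j^\varepsilon\rceil,\qquad k_{j+1}=k_j+L_j,\qquad R_j=L_j^2.$$

All $L_j$ are large when $D$ is large.

*Step 1: reduction to a Gaussian random walk.* For $k$ in block $j$, put $\mathbf a_k=\sqrt{\omega(k)}$ and $\mathbf b_k=\lambda^{k_{j+1}-1-k}\sqrt{\omega(k)}$. By (3), the block's noise contributes $\frac t\mu\sum\mathbf a_kg(k)$ to $\xi(k_{j+1})$ and $t\sum\mathbf b_kg(k)$ to $\bar v(k_{j+1})$.

Let $\mathbf a'$ be the component of $\mathbf a$ orthogonal to $\mathbf b$ in $\mathbb R^{L_j}$. It is nonzero because $\lambda\ne1$. Define

$$G_j=\frac t\mu\sum_k\mathbf a'_kg(k),\qquad \tau_j=\frac{t^2}{\mu^2}|\mathbf a'|^2,\qquad g^\perp(k)=g(k)-\frac{\mathbf a'_k}{|\mathbf a'|^2}\sum_l\mathbf a'_lg(l).$$

Let $\mathcal E$ consist of all $\omega(k)$ and all $g^\perp(k)$. Given $\mathcal E$, the $G_j$ are independent with laws $\mathcal N(0,\tau_jI)$. Because $\mathbf a'\perp\mathbf b$, every $\bar v(k_j)$ is determined by $\mathcal E$. Consequently,

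$$x(k_{j+1})=x(k_j)+\Xi_j+G_j,$$

with $\Xi_j$ determined by $\mathcal E$. Within the block, $x(k)-x(k_j)$ is a function of $\mathcal E$ and $G_j$.

Call $\mathcal E$ *good* if $\tau_j\ge(1-\delta)qL_j$ for all $j$. Call block $j$ *regular* if $|x(k)-x(k_j)|\le L_j$ for $k_j\le k\le k_{j+1}$.

We have $|\mathbf a^\top\mathbf b|\le\omega_+/(1-|\lambda|)$ and $|\mathbf b|^2\ge\omega_-$, so $|\mathbf a'|^2\ge\sum_k\omega(k)-C$. By Hoeffding's inequality, the condition on $\tau_j$ fails with probability at most $Ce^{-cL_j}$. Given the $\omega$'s, $x(k)-x(k_j)$ is Gaussian with bounded mean and covariance at most $CL_jI$. So regularity fails with probability at most $CL_je^{-cL_j}$. Therefore

$$\mathbf P(\mathcal E\text{ is not good, or some block is irregular})\le C\sum_jT_j^{-2}\le CD^{-2}.\tag{22}$$

Let $B_j$ be the closed ball of radius $R_j$ about $\bar p(k_j)$. The target *survives* block $j$ if the block is regular and $x(k_{j+1})\notin B_j$. Let $\Omega$ be the event that $\mathcal E$ is good and the target survives every block. On $\Omega$, the speed limit gives $|Y(k)|\ge L_j^2-CL_j$ throughout block $j$. This proves claim 2.

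From now on we condition on a good $\mathcal E$. All bounds are uniform in it.

*Step 2: the unnormalized filter.* Let $\mathbf Q$ be the law under which all $z_i(k)/\sigma$ are independent standard normals. Write $\mathbf E^{\mathbf Q}_j$ for expectation under $\mathbf Q$ given the readings before $k_j$.

The endpoints $x(k_j)=x'$ and $x(k_{j+1})=x$ determine the target's path in block $j$. Since $\tilde s=0$, the likelihood ratio of the block is

$$\Lambda_j(x',x)=\prod_{k=k_j}^{k_{j+1}-1}\exp\Big(\frac{h(k)^\top z(k)}\sigma-\frac{|h(k)|^2}2\Big).$$

Here $h(k)\in\mathbb R^m$ depends on that path and on the readings before $k$. Let $\psi_0$ be the density of $x(0)$, and define

$$\psi_{j+1}(x)=\mathbf 1_{\{x\notin B_j\}}\int\psi_j(x')\,\varphi_{\tau_j}(x-x'-\Xi_j)\,\mathbf 1_{\{\text{block }j\text{ regular}\}}\,\Lambda_j(x',x)\,dx'.$$

Let $\Phi\ge0$ be a function of $x(k_j)$ and the readings before $k_j$. Bayes' formula gives

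$$\mathbf E\big(\Phi;\ \text{blocks }0,\dots,j-1\text{ survived}\big)=\mathbf E^{\mathbf Q}\int\Phi\,\psi_j.\tag{23}$$

In particular, $\mathbf E^{\mathbf Q}\|\psi_j\|_1\le1$. For fixed readings each $\psi_j$ is bounded and integrable, because $h$ is bounded.

Put $\bar\psi_j=(P_{\tau_j}\psi_j)(\cdot-\Xi_j)$. The probability of surviving the earlier blocks and then having $x(k_{j+1})\in B_j$ is

$$\pi_j=\mathbf E^{\mathbf Q}\int_{B_j}\bar\psi_j.\tag{24}$$

*Step 3: the effect of one block of readings.* Fix a regular pair $(x',x)$ with $x\notin B_j$, and put $y=x-\bar p(k_j)$. Then $|y|>L_j^2$, and $Y(k)=y+O(L_j)$ throughout the block, whatever the readings are. By (7),

$$|h(k)|^2=\frac{n^\top S(k)n+O(1/L_j)}{|y|^2},\qquad S(k)=\frac{\gamma^2}{\sigma^2}\sum_i\zeta_i(k)\zeta_i(k)^\top.$$

Let $\Lambda^{(k)}$ be the product of the factors of $\Lambda_j$ before time $k$. For any $a\ge1$, integration over $z(k)$ gives

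$$\mathbf E_j^{\mathbf Q}(\Lambda^{(k+1)})^a=\mathbf E_j^{\mathbf Q}\Big[(\Lambda^{(k)})^a\,e^{a(a-1)|h(k)|^2/2}\Big].\tag{25}$$

Since $\sum_k|h(k)|^2\le CL_j^{-3}$, the moments of orders $\alpha$ and $2\alpha$ are $1+O(L_j^{-3})$. Hence $\mathbf E_j^{\mathbf Q}|(\Lambda^{(k)})^\alpha-1|=O(L_j^{-3/2})$. Using this in (25), we obtain

$$\mathbf E_j^{\mathbf Q}\big[(\Lambda^{(k+1)})^\alpha-(\Lambda^{(k)})^\alpha\big]=\frac{\alpha(\alpha-1)}2\cdot\frac{n^\top\mathbf E_j^{\mathbf Q}[S(k)]\,n+O(1/L_j)}{|y|^2}.$$

Define

$$S_j=\frac1{L_j}\sum_k\mathbf E_j^{\mathbf Q}S(k),\qquad W_j(x)=\mathbf 1_{\{|y|>R_j\}}\frac{n^\top S_jn+\delta}{|y|^2}.$$

Summing over the block gives, for large $D$,

$$\mathbf E_j^{\mathbf Q}\Lambda_j(x',x)^\alpha\le1+\tfrac12\alpha(\alpha-1)L_jW_j(x).$$

The matrix $S_j$ does not depend on $x'$ or $x$, because under $\mathbf Q$ the readings do not depend on the target. By Definition 1 and (8), $\operatorname{tr}S_j\le3q\kappa^2$, and $S_j=q\kappa^2I$ in the balanced case. So Lemma 4 gives (19) for $S_j$ with $\chi=4q\tilde\kappa^2$.

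Minkowski's integral inequality, applied to the definition of $\psi_{j+1}$, now yields

$$\mathbf E_j^{\mathbf Q}\psi_{j+1}(x)^\alpha\le\mathbf 1_{\{x\notin B_j\}}\,\bar\psi_j(x)^\alpha\Big(1+\tfrac12\alpha(\alpha-1)L_jW_j(x)\Big).\tag{26}$$

*Step 4: diffusion outweighs the readings.* Split $\tau_j=\tau_j'+\tau_j''$, with $\tau_j''=(1-2\delta)qL_j$ and $\tau_j'\ge\delta qL_j$. For large $D$ we have $\tau_j''\le c_0R_j^2$. Condition (21) says exactly that

$$\frac{2(\alpha-1)\tau_j''}{\alpha(\chi+8\delta)}\ge\tfrac12\alpha(\alpha-1)L_j.$$

Apply Lemma 5(b) with time $\tau_j''$ to the appropriate translate of $P_{\tau_j'}\psi_j$, and integrate (26). With $I_j=\int_{B_j}\bar\psi_j^\alpha$, we obtain

$$\mathbf E_j^{\mathbf Q}\|\psi_{j+1}\|_\alpha^\alpha+I_j\ \le\ \|P_{\tau_j'}\psi_j\|_\alpha^\alpha\ \le\ \|\psi_j\|_\alpha^\alpha.\tag{27}$$

Let $A_j=\mathbf E^{\mathbf Q}\|\psi_j\|_\alpha$. By (27) and Jensen's inequality, $A_{j+1}\le\mathbf E^{\mathbf Q}\|P_{\tau_j'}\psi_j\|_\alpha$. The bound in Lemma 5(a) is a multiple of a power mean with negative exponent. It is therefore increasing and jointly concave in the two norms. Jensen's inequality and $\mathbf E^{\mathbf Q}\|\psi_j\|_1\le1$ give

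$$A_{j+1}^{-\beta}\ge A_j^{-\beta}+cL_j.$$

Since $A_0^{-\beta}=cD^2$, we conclude that

$$A_j\le CT_j^{-3\theta/2}.\tag{28}$$

*Step 5: summation over time.* Let $T$ be one of $D^2,2D^2,4D^2,\dots$, and let $\mathcal J=\{j:T\le T_j<2T\}$. This set has at most $2T$ elements. If it is nonempty, let $j_0$ be the first. Telescoping (27) gives

$$\mathbf E_{j_0}^{\mathbf Q}\sum_{j\in\mathcal J}I_j\le\|\psi_{j_0}\|_\alpha^\alpha.$$

For $j\in\mathcal J$, the ball $B_j$ has volume at most $CT^{6\varepsilon}$. Apply Hölder's inequality to (24), first in space and then over $j$. Conditional Jensen and (28) then give

$$\sum_{j\in\mathcal J}\pi_j\le CT^{(1+6\varepsilon)\theta}\,\mathbf E^{\mathbf Q}\Big(\sum_{j\in\mathcal J}I_j\Big)^{1/\alpha}\le CT^{(1+6\varepsilon)\theta}A_{j_0}\le CT^{-\theta(1-12\varepsilon)/2}.$$

Summing over $T$ and adding (22) proves claim 1.

For claim 3, let $k$ lie in block $j$. The estimate $\hat x(k)$ is a function of the readings before $k_{j+1}$. On $\Omega$ we have $|x(k)-x(k_{j+1})|\le2L_j$. By (23) and Hölder's inequality, the probability in claim 3 is at most $C(\varrho\sqrt k+2L_j)^{3\theta}A_{j+1}$. Now use (28), $T_{j+1}\ge k$ and $L_j=o(\sqrt k)$. ∎

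**Theorem 2.** Consider a balanced strategy with $r<r_*$, or an arbitrary strategy of radius at most $r<0.98\,r_*$. Suppose that the target uses the equalizing rule.

(a) If $x(0)$ is uniform on a ball of radius $D\ge1$ and $\bar v(0)$ is fixed with $|\bar v(0)|\le1$, then for every $\varepsilon>0$,

$$\mathbf P(\text{an interception ever occurs})\le C_\varepsilon D^{-(1-\tilde\kappa)+\varepsilon}.$$

For given $r$ and $N$, the constant does not depend on the strategy.

(b) From every initial state, $|Y(k)|\to\infty$ with probability one.

(c) From every initial state and for every estimator,

$$\liminf_{k\to\infty}\frac1k\,\mathbf E|x(k)-\hat x(k)|^2>0.$$

If the strategy and the estimator use only the differences $z_i-z_{i'}$, these conclusions hold for every emission rule, including constant power.

**Proof.** Part (a) follows from Lemma 6 by taking $\alpha$ close to $1/\tilde\kappa$ and the $\varepsilon$ of that lemma small.

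(b) Fix $D$ so large that $\mathbf P(\Omega)\ge\frac12$ in Lemma 6. Let $\mathcal F_k$ be generated by the seed, the states up to time $k$ and the readings before $k$. Suppose that $|\bar v(k)|\le M$.

By (3) and $\lambda\ne1$, the map

$$(w(k),w(k+1))\mapsto\big(x(k+2)-x(k),\ \bar v(k+2)\big)$$

is an affine bijection with bounded offset. The readings $z(k)$ and $z(k+1)$ are successively conditionally Gaussian with bounded means. Hence, given $\mathcal F_k$, the law of

$$\big(x(k+2)-x(k),\ \bar v(k+2),\ z(k),\ z(k+1)\big)$$

is at least $c_M>0$ times a product of uniform laws. The first factor is on the ball of radius $D$, and the others are on unit balls.

Under this product law, condition on the last three components. Then $x(k+2)$ is uniform on a ball of radius $D$, and the continuation of the strategy satisfies the same constraints as before. Lemma 6 applies from time $k+2$ and gives

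$$\mathbf P\big(|Y|\to\infty\,\big|\,\mathcal F_k\big)\ge c_M/2\qquad\text{whenever }|\bar v(k)|\le M.$$

Since $\sup_k\mathbf E|\bar v(k)|^2<\infty$, Fatou's lemma shows that almost surely some integer $M$ satisfies $|\bar v(k)|\le M$ infinitely often. By Lévy's zero–one law, the conditional probability converges to the indicator of $\{|Y|\to\infty\}$. That indicator is therefore one.

(c) Use the same restart at $k=0$. Choose $\varrho$ so that $C\varrho^{3\theta}\le\frac18$ in claim 3 of Lemma 6. For all large $k$, the error then exceeds $\varrho\sqrt{k-2}$ with probability at least $c_M/4$.

Finally, the differences of the readings do not depend on $s$. Neither do the trajectories and estimates computed from them. ∎

**Theorem 3** (Critical radius). Fix $r$ and $N$, and let Assumption 1 hold. A balanced strategy of radius $r$ that holds the target exists if and only if

$$r\ \ge\ r_*=\frac\sigma\gamma\sqrt{\frac{3q}m}.$$

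Moreover, let the target start at rest, uniformly on the ball of radius $D$ about $\bar p(0)$. Let $\Pi(D)$ be the supremum over balanced strategies of radius $r$, of the infimum over emission rules, of the probability of an interception. Then

$$\lim_{D\to\infty}\frac{\log\Pi(D)}{\log D}=-\max\Big\{1-\frac r{r_*},\ 0\Big\},$$

and the law (9)–(10) attains this exponent.

**Proof.** For $r\ge r_*$, Theorem 1(a) shows that (9)–(10) holds the target, so $\Pi(D)=1$. For $r<r_*$, Theorem 2(b) shows that no balanced strategy holds it, and Theorem 2(a) gives the upper bound on $\Pi(D)$. Since $D/2\le|Y(0)|\le D$ with probability $7/8$, Theorem 1(c) gives the lower bound. ∎

**Remark 2.** Theorem 2 concerns a different model from [1] and does not contradict it. With noise of fixed variance on squared ranges, the difference measurement is linear in the target's position and equally accurate at all distances. Under (5), its squared signal-to-noise ratio decays like $|Y|^{-2}$. This is the decay in Hardy's inequality, so the outcome depends on the size of the excitation, and PE alone is not enough.

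**Remark 3.** The equalizing rule requires the target to know its distances to the guardians and to have an unlimited range of power. Neither is needed against strategies that use only differences. We make no claim about strategies that exploit a known bound on the power.

## 4 Numerical Example

The following values are evaluations of the formulas above for illustrative parameters. No simulation or flight experiment is reported.

Take two guardians, free-space path loss in decibels ($\gamma=20/\ln10$), $\sigma=4$ dB, $t=0.5$ s and $\mu=0.5\ \mathrm s^{-1}$. Let $\omega$ equal $3$ or $23\ \mathrm{m^2/s^4}$ with probabilities $0.95$ and $0.05$. The target's stationary root mean square speed is then about $1.5$ m/s per axis. We obtain $q=4\ \mathrm m^2$ and $r_*\approx1.13$ m.

| Radius | Outcome |
|---|---|
| $r\le1.10$ m | Every strategy loses an equalizing target. |
| $r\ge1.13$ m | Pattern (4) with (9)–(10) holds the target. |
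| $r\ge3.39$ m | The mean interception time is also finite. |
| $r\ge5.65$ m | The mean square encirclement error is also bounded. |

The pattern simulated in [1] has radius about $0.91$ m in the sense of Definition 1. Against the present target, which is more agile than the one simulated there, no estimator or centroid controller can make that pattern succeed. For a balanced pattern of the same radius, the best interception probability decays with exponent about $0.19$.

## 5 Conclusions

For a target with drag, isotropic random acceleration and unrestricted power, signal-strength encirclement under independent log-normal noise has an exact critical radius among balanced formations. The radius does not depend on the guardians' speed limit, their acceleration limit or the capture distance. A constant-gain law works at the critical radius and has the optimal exponent below it. Other formation shapes, including adaptive ones, can lower the threshold by at most two percent.

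Two questions remain open. We do not know whether unbalanced formations can lower the threshold at all. For balanced formations, the smallest radius giving a bounded mean square error is located here only between $r_*$ and $5r_*$.
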